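# REPETITIVE PLAY OF AN UNKNOWN GAME: RATES OF CONVERGENCE FOR COMPACT SYMMETRIC CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player repeats an unknown game and sees only his own random losses. Šubert (1967) showed that, with finitely many strategies and bounded third moments, the difference between the average loss and the minimum functional can be made to vanish in probability. We bound the best attainable absolute difference when the mean loss functions lie in any known compact, convex, symmetric class and the noise has a bounded moment of any order r > 1. The upper and lower bounds are given by one modulus, which balances Wald's distance against the information that a mixed strategy provides.

For m strategies, the bounds agree up to constants depending only on r at every error probability below min(1/m, 10⁻³). They also give the optimal almost sure order for the average of the mean losses. For Hölder and polynomial games they give the rate up to a logarithm. With finitely many strategies and no knowledge of the game, the rule converges against any opponent under uniform integrability alone.

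## CONTENTS

I. Introduction
II. Prerequisites
III. The Strategic Rule
IV. Some Auxiliary Results
V. Main Theorems
VI. Concluding Remarks

## Chapter I. INTRODUCTION

Suppose that a two-person game is repeated, and that one participant, the player, learns after each play only the random loss he has suffered. The other participant is called Nature if her moves are fixed in advance, and an opponent if they may depend on the past. The player's target after n plays is the minimum functional φ(τₙ), the smallest average mean loss of a fixed strategy against the moves actually made. Let Rₙ/n denote his average loss minus this target.

The main theorem of Šubert [19] gives a rule for which Rₙ/n → 0 in probability, uniformly in Nature's sequences. It assumes finitely many strategies, nonnegative means and bounded third moments. The accompanying bound on |ERₙ|/n is O(n^{-1/4}), or O(n^{-1/3}) for bounded losses. Šubert asked whether the rate can be improved, whether the convergence can be made almost sure, and whether infinite games and opponents can be admitted.

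Most later work bounds Rₙ from above only. For bounded losses and m strategies, the optimal one-sided rate is (m/n)^{1/2} [2], [3]. Unbounded losses are treated in [1], and general classes of loss functions in [10] and [14]. These results allow Rₙ/n to stay far below zero, so they do not imply the conclusion of [19].

Two-sided results are known when the whole loss function is observed. See [16] for fictitious play, [12] and [13] for regularized rules, and [5] for an application to fairness that needs both sides. For a player who sees only his own losses, the closest published result known to us is still [19].

We make the following assumptions.

(1) The player knows a compact, convex, symmetric set F that contains all the mean loss functions, and a bound on an r-th moment of the noise. For instance, F may express a bound on smoothness or on the degree of a polynomial.

(2) After each play he observes his own loss and nothing else.

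We attach to F and r a modulus ρ, defined in (2.3), and prove the following.

- The best rate at error probability δ ≤ 10⁻³ is at least of order ρ(log(1/δ)/n), even against Nature. With m strategies, the order ρ(log(m/δ)/n) is attained against every opponent, apart from the average of the noise (Theorem 1).
- For δ ≤ min(1/m, 10⁻³), this determines the best accuracy up to constants depending only on r (Theorem 2).
- With finitely many strategies, the optimal almost sure order for mean losses is ρ(log log n/n) (Theorem 3).
- With finitely many strategies, assumption (1) is needed only for optimality. Uniform integrability suffices for convergence in probability, and any bounded moment of order above one suffices for almost sure convergence (Theorem 4).
- For γ-Hölder games on [0,1]^d with bounded variances, the best rate is n^{-γ/(3γ+d)} up to a logarithm. Polynomial games and heavier tails are also treated (Theorem 5).

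Two games with two strategies illustrate what ρ measures. In matching pennies, the loss of either strategy reveals that of the other. Information is free, and the rate is n^{-1/2}. If instead the two losses are unrelated, the player must keep measuring a strategy that is far behind. It may catch up later, and he must change to it neither too late nor too early. These measurements are costly, and the rate is n^{-1/3}.

Our rule therefore assigns to each pure strategy a *proxy*: a mixed strategy that has almost the same loss in every admissible game and is as informative as possible. The player draws a pure strategy by exponential weights and then uses its proxy.

Several tools are borrowed. Exponential weighting of estimated losses is from [3], and two-sided control through a potential follows [12], [13]. The duality between moduli and linear estimates is in the manner of Donoho and Liu [7]. Truncation of heavy-tailed observations is as in [6]. The use of a minimax theorem to relate exploration to lower bounds is akin to [15] and [10]. The conflict between small loss and accurate estimation has been studied for stochastic experiments in [8], [17], [18]. Our contribution is the modulus (2.3) and the proof that it governs the two-sided problem.

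Chapter II defines the modulus and Chapter III the rule. Chapter IV contains the lemmas, and Chapter V the theorems. Chapter VI discusses what is left open.

## Chapter II. PREREQUISITES

### A. Notation

The set A of the player's strategies is a compact metric space, possibly finite. For f ∈ C(A) and a Borel probability μ on A, we write μf = ∫f dμ and osc f = max f − min f. The point mass at a is δₐ. Logarithms are natural. Unless stated otherwise, c and C denote positive absolute constants, and ≍ means equality up to such constants.

We use the minimax theorem in the following form [9]. Let X be a compact convex set and Y a convex set. If a real function on X × Y is affine in each argument and continuous on X, then max_X inf_Y = inf_Y max_X.

### B. The Generic Game

A game consists of a parameter set Θ and integrable random losses W(ϑ,a), with means w(ϑ,a). All kernels and decision functions are assumed measurable.

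Throughout, F ⊂ C(A) is compact and convex, F = −F, and ‖f‖_∞ ≤ 1 for all f ∈ F. We assume that D = max_{f∈F} osc f is positive. For 1 < r ≤ ∞, let 𝒢(F,r) be the class of games with

$$w(\vartheta,\cdot)\in F,\qquad \|W(\vartheta,a)-w(\vartheta,a)\|_r\le 1\qquad\text{for all }\vartheta,a .$$

A known shift or change of scale reduces other bounds to these, provided that the bound on the means does not exceed that on the noise. Put

$$s=\min(r,2),\qquad q=s/(s-1)\ge 2 .$$

### C. The Sequential Game

A rule selects the strategy Ψₖ as a function of a private random element and the losses W₁,…,Wₖ₋₁. An opponent selects ϑₖ knowing everything about the earlier plays, but not the player's current randomization. Given all this, Wₖ has the law of W(ϑₖ,Ψₖ).

Write fₖ = w(ϑₖ,·), so that nφ(τₙ) = minₐ Σ_{k≤n} fₖ(a). Define

$$R_n=\sum_{k\le n}W_k-n\varphi(\tau_n),\qquad \bar R_n=\sum_{k\le n}f_k(\Psi_k)-n\varphi(\tau_n).$$

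The accumulated noise Nₙ = Rₙ − R̄ₙ is a martingale. In 𝒢(F,r), the von Bahr–Esseen inequality [4] gives

$$E|N_n|^s\le 2n,\qquad\text{and hence}\qquad E|N_n|/n\le 2n^{-1/q}. \tag{2.1}$$

### D. The Modulus

For a ∈ A, a mixed strategy μ and u > 0, let

$$\Delta(a,\mu)=\max_{f\in F}\,(\mu f-f(a)),\qquad \omega(\mu,u)=\max\{\operatorname{osc} g:\ g\in F,\ \mu|g|^q\le u\}. \tag{2.2}$$

By symmetry, Δ(a,μ) = max_F |μf − f(a)|, which is Wald's distance between a and μ. The number ω measures how large a change in the loss function can escape detection under μ. The modulus is

$$\boxed{\ \rho(u)=\sup_{a\in A}\ \inf_{\mu}\ \max\{\Delta(a,\mu),\ \omega(\mu,u)\}.\ } \tag{2.3}$$

**Lemma 1.** The function ρ is nondecreasing, and ρ(u) → 0 as u → 0. For λ ≥ 1, 0 < p ≤ 1 and every mixed strategy ν,

$$\rho(\lambda u)\le\lambda^{1/q}\rho(u),\qquad D\min(1,u^{1/q})\le\rho(u)\le D, \tag{2.4}$$

$$\rho(u)\le\max\{2p,\ \omega(\nu,u/p)\}. \tag{2.5}$$

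If A has m elements, then ρ(u) ≤ 2(mu)^{1/(q+1)}.

*Proof.* Monotonicity is clear. Replacing g by λ^{-1/q}g gives the first inequality in (2.4). Multiplying a function of oscillation D by min(1,u^{1/q}) gives the second, and μ = δₐ gives the third. For (2.5), take μ = (1−p)δₐ + pν.

If ν has full support, then ω(ν,u) → 0 as u → 0. Otherwise compactness would yield a nonconstant g ∈ F with ν|g|^q = 0. Thus (2.5) implies ρ(u) → 0.

For ν uniform on m points, ω(ν,v) ≤ 2(mv)^{1/q}. If mu ≤ 1, take p = (mu)^{1/(q+1)} in (2.5). Otherwise use ρ ≤ 2. ∎

## Chapter III. THE STRATEGIC RULE

We first need weights that turn one observed loss into an estimate of a difference of mean losses.

**Lemma 2.** Let y ≥ ω(μ,u) and a, b ∈ A. There is a Borel function h such that

$$\|h\|_{L^s(\mu)}\le yu^{-1/q},\qquad |\mu(hf)-(f(b)-f(a))|\le y\quad\text{for all } f\in F .$$

*Proof.* Let f ∈ F. If μ|f|^q ≤ u, then osc f ≤ y. Otherwise, scaling f down until μ|f|^q = u shows that osc f ≤ yu^{-1/q}‖f‖_{L^q(μ)}.

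Let H be the ball of radius yu^{-1/q} in L^s(μ). In either case,

$$\min_{h\in H}\,[f(b)-f(a)-\mu(hf)]=f(b)-f(a)-yu^{-1/q}\|f\|_{L^q(\mu)}\le y .$$

Since H is weakly compact, the minimax theorem gives one h that serves for all f. Replacing f by −f gives the absolute value. ∎

The rule has two inputs besides F and r:

- a probability α with positive weights on a finite or countable set B ⊂ A;
- numbers x₀ ≥ 1 and xⱼ ≤ xⱼ₊₁ ≤ 3xⱼ/2, such that the sets Bⱼ = {b : α(b) ≥ e^{−xⱼ}} are nonempty.

The error of replacing A by Bⱼ is measured by

$$\varepsilon_j=\sup_{a\in A}\min_{b\in B_j}\Delta(a,\delta_b),\qquad e_J=2^{1-J}\sum_{j\le J}2^j\varepsilon_j .$$

When A has m elements, we always take B = A, α uniform and x₀ ≥ log m. Then Bⱼ = A and e_J = 0.

*Stage* j ≥ 0 consists of the plays 2^j ≤ k < 2^{j+1}. Put

$$u_j=x_j2^{-j},\qquad \rho_j=\rho(u_j),\qquad \eta_j=u_j/\rho_j .$$

For each a ∈ B, choose a proxy μ_{j,a} with

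$$\Delta(a,\mu_{j,a})\le2\rho_j,\qquad \omega(\mu_{j,a},u_j)\le2\rho_j .$$

For b ∈ B, let h_{j,a,b} be given by Lemma 2 with μ = μ_{j,a}, u = uⱼ and y = 2ρⱼ.

**The proxy rule.** Start with Z₀ = 0 on B. At play k in stage j:

1. Draw Vₖ ∈ B with probabilities Sₖ(b) proportional to α(b) exp(−ηⱼZₖ₋₁(b)).
2. Draw Ψₖ from μ_{j,Vₖ}, play it, and observe Wₖ.
3. Let Yₖ(b) be the point of [−1/ηⱼ, 1/ηⱼ] nearest to h_{j,Vₖ,b}(Ψₖ)Wₖ, and set Zₖ = Zₖ₋₁ + Yₖ.

The rule does not use the total number of plays.

For j ≤ J, the ratio uⱼ/u_J lies between (4/3)^{J−j} and 2^{J−j}. By (2.4), ρⱼ ≤ (uⱼ/u_J)^{1/2}ρ_J. Therefore

$$2^j\rho_j\le 2^{-(J-j)/2}\,2^J\rho_J,\qquad \eta_j^{-1}\le(3/4)^{(J-j)/2}\,\eta_J^{-1}. \tag{3.1}$$

In particular, ηⱼ decreases.

## Chapter IV. SOME AUXILIARY RESULTS

Consider any game, not necessarily in 𝒢(F,r). For a parameter ϑ and a, b ∈ B, let f = w(ϑ,·). Draw Ψ from μ_{j,a}, and let T = h_{j,a,b}(Ψ)W(ϑ,Ψ). Define βⱼ as the supremum, over ϑ, a and b, of the three quantities

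$$|\mu_{j,a}f-f(a)|,\qquad |ET-(f(b)-f(a))|,\qquad E\min(|T|,\eta_jT^2). \tag{4.1}$$

Since 1 < s ≤ 2 and s/q = s − 1, we have

$$\min(|T|,\eta_jT^2)\le\eta_j^{s-1}|T|^s,\qquad \eta_j^{s-1}\,\mu_{j,a}|h_{j,a,b}|^s\le 2^s\rho_j. \tag{4.2}$$

In 𝒢(F,r), the first two quantities in (4.1) are at most 2ρⱼ, and ‖W(ϑ,a)‖ₛ ≤ 2. Hence

$$\beta_j\le16\rho_j\qquad\text{for every game in }\mathcal G(F,r). \tag{4.3}$$

**Lemma 3.** Suppose that all mean loss functions lie in F, or that A is finite. Suppose that D′ = sup_ϑ osc w(ϑ,·) and the numbers Kⱼ = Σ_{i≤j} 2^i βᵢ are finite. Let J ≥ 0 and x > 0. Against any opponent, the proxy rule satisfies, with probability at least 1 − 9e^{−x},

$$\max_{n<2^{J+1}}|\bar R_n|\le C\,2^J\rho_J\Big(1+\frac{x}{x_J}\Big)+2^Je_J+10\sum_{j\le J}K_j+D'\sqrt{2^Jx}. \tag{4.4}$$

*Proof.* Put

$$\ell_k(b)=f_k(b)-f_k(V_k),\qquad L_n=\sum_{k\le n}\ell_k,\qquad \lambda_n=\min_A L_n .$$

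Then

$$\bar R_n=\sum_{k\le n}\big(f_k(\Psi_k)-f_k(V_k)\big)-\lambda_n. \tag{4.5}$$

We compare λₙ with the potential

$$\Phi_j(Z)=-\eta_j^{-1}\log\sum_b\alpha(b)e^{-\eta_jZ(b)} .$$

Fix j ≤ J, and put y = x + J − j and Gⱼ = 3Kⱼ + y/ηⱼ.

*The potential is close to λₙ.* If Y is the truncation of T at ±1/η, then both |Y − T| and ηY² are at most min(|T|, ηT²). Let k be in a stage i ≤ j, and let E′ denote expectation given the past, ϑₖ and Vₖ. By (4.1),

$$|E'Y_k(b)-\ell_k(b)|\le2\beta_i,\qquad \eta_iE'Y_k(b)^2\le\beta_i. \tag{4.6}$$

We have ηⱼ ≤ ηᵢ, and e^v ≤ 1 + v + v² for |v| ≤ 1. Thus

$$E'\exp\{\pm\eta_j(Y_k(b)-\ell_k(b))\}\le e^{3\eta_j\beta_i}.$$

For either sign, the process Σ_b α(b) exp{±ηⱼ(Zₙ(b) − Lₙ(b))}, divided by the product of these factors, is a nonnegative supermartingale starting at 1. By the maximal inequality, outside an event of probability at most 2e^{−y},

$$\sum_b\alpha(b)\,e^{\pm\eta_j(Z_n(b)-L_n(b))}\le e^{\eta_jG_j}\qquad(0\le n<2^{j+1}).$$

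The minus sign gives Φⱼ(Zₙ) ≥ λₙ − Gⱼ. The plus sign gives Zₙ(b) ≤ Lₙ(b) + Gⱼ + xⱼ/ηⱼ for b ∈ Bⱼ. For these b we also have Φⱼ(Zₙ) ≤ Zₙ(b) + xⱼ/ηⱼ. Moreover, min_{Bⱼ} Lₙ ≤ λₙ + nεⱼ and xⱼ/ηⱼ = 2^jρⱼ. Hence

$$-G_j\le\Phi_j(Z_n)-\lambda_n\le G_j+2^{j+1}(\varepsilon_j+\rho_j). \tag{4.7}$$

*The potential moves little.* For k in stage j, let Iₖ = Φⱼ(Zₖ) − Φⱼ(Zₖ₋₁). Then

$$e^{\pm\eta_jI_k}\le\sum_bS_k(b)\,e^{\pm\eta_jY_k(b)} .$$

For the minus sign this is an identity, and for the plus sign it follows from Jensen's inequality.

Since Vₖ has law Sₖ, the variable Σ_b Sₖ(b)ℓₖ(b) has mean zero given the past and ϑₖ. By (4.6), the conditional mean of e^{±ηⱼIₖ} is therefore at most e^{3ηⱼβⱼ}. Outside another event of probability at most 2e^{−y}, the maximal inequality gives

$$|\Phi_j(Z_n)-\Phi_j(Z_{2^j-1})|\le G_j\qquad\text{for all } n \text{ in stage } j. \tag{4.8}$$

*Summation over stages.* By (4.7) and (4.8), for n in stage j,

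$$|\lambda_n-\lambda_{2^j-1}|\le3G_j+2^{j+1}(\varepsilon_j+\rho_j).$$

The exceptional probabilities for j ≤ J add up to less than 7e^{−x}. We sum over the stages, using λ₀ = 0, (3.1) and 1/η_J = 2^Jρ_J/x_J. This gives

$$\max_{n<2^{J+1}}|\lambda_n|\le 9\sum_{j\le J}K_j+C\,2^J\rho_J(1+x/x_J)+2^Je_J .$$

It remains to bound the sum in (4.5). Given the past, ϑₖ and Vₖ, a term from stage i has mean at most βᵢ in absolute value, and it ranges over an interval of length at most D′. By the maximal Hoeffding–Azuma inequality, all partial sums are at most K_J + D′(2^J x)^{1/2} in absolute value, except with probability at most 2e^{−x}. This proves (4.4). ∎

The next two lemmas prepare the lower bound. The first produces a single loss function under which every cheap mixed strategy is uninformative.

**Lemma 4.** If 0 < y < ρ(u), there is f ∈ F such that, for every μ,

$$\mu f-\min f<y\quad\Longrightarrow\quad\omega(\mu,u)>y .$$

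*Proof.* Let Q = {μ : ω(μ,u) ≤ y}. If Q is empty, any f will do.

A measure μ belongs to Q exactly when μ|g|^q > u for every g ∈ F with osc g > y. Thus Q is convex. Since y < ρ(u), there is a ∈ A with Δ(a,μ) > y for all μ ∈ Q. By the minimax theorem,

$$\max_{f\in F}\inf_{\mu\in Q}\,(\mu f-f(a))=\inf_{\mu\in Q}\Delta(a,\mu)\ge y .$$

A maximizing f has μf − min f ≥ y on Q, as required. ∎

We now define one game Γ ∈ 𝒢(F,r), with two kinds of parameters.

- A *quiet* parameter [f], with f ∈ F, gives the nonrandom loss f(a).
- A *noisy* parameter (f,g) ∈ F² gives the loss (f(a) + ξ)/2.

The law of ξ depends on t = g(a)/2. If r ≥ 2, then ξ = ±1 with probabilities (1 ± t)/2. If r < 2, then ξ = sign(t)|t|^{1−q} with probability |t|^q, and ξ = 0 otherwise. In the latter case ξ = 0 when t = 0.

In both cases Eξ = t and ‖ξ‖ᵣ ≤ 1. The mean loss function is f/2 + g/4 ∈ F, and the noise has r-norm at most 1.

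**Lemma 5.** Let a rule, n ≥ 1 and u > 0 be given. Put z = nρ(u)/16 and p = 2^{-8}e^{−nu}. There are a fixed sequence of 4n parameters of Γ, whose mean loss functions sum to zero, and times 0 ≤ k₁ < k₂ ≤ 3n such that

$$P\{|R_{k_2}-R_{k_1}|\ge z,\ |\bar R_{k_2}-\bar R_{k_1}|\ge z\}\ge p,\qquad |E(R_{k_2}-R_{k_1})|\ge pz .$$

*Proof.* Take f from Lemma 4 with y = ρ(u)/2. For a function g ∈ F to be chosen, consider two sequences, each made of four periods of n plays.

| | Period 1 | Period 2 | Period 3 | Period 4 |
|---|---|---|---|---|
| Sequence 0 | (f,0) | [−f/2] | [−g/4] | [g/4] |
| Sequence 1 | (f,g) | [−f/2] | [−g/4] | [0] |

Let P₀ and P₁ be the corresponding laws. Define the nonnegative variables

$$U_1=\tfrac12\sum_{k\le n}(f(\Psi_k)-\min f),$$

$$U_2=\tfrac14\sum_{2n<k\le3n}(\max g-g(\Psi_k)),\qquad U_3=\tfrac14\sum_{2n<k\le3n}(g(\Psi_k)-\min g).$$

During period 3, the accumulated mean loss function goes from 0 to −ng/4 under sequence 0, and from ng/4 to 0 under sequence 1. Consequently:

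- Under P₀, we have R̄ₙ = U₁ and Rₙ = U₁ + Nₙ, where Nₙ has a symmetric law.
- Under P₀, both R and R̄ increase by U₂ during period 3.
- Under P₁, both R and R̄ decrease by U₃ during period 3.

Let H₁ = {U₁ < 4z}. The law of period 1 under P₀ does not depend on g. If P₀(H₁) ≤ 1/4, then P₀{U₁ ≥ 4z, Nₙ ≥ 0} ≥ 1/4 and E₀Rₙ ≥ 3z. Period 1 of sequence 0, with g = 0, then proves the lemma.

Suppose that P₀(H₁) > 1/4, and let

$$\mu=E_0\Big[\frac1n\sum_{k\le n}\delta_{\Psi_k}\ \Big|\ H_1\Big].$$

Then μf − min f < 8z/n = y. By Lemma 4 there is g ∈ F with osc g > y and μ|g|^q ≤ u. Fix this g. It gives U₂ + U₃ > 2z. By Markov's inequality, applied conditionally on H₁, the event

$$H_2=\Big\{\sum_{k\le n}|g(\Psi_k)|^q\le2nu\Big\}$$

has P₀(H₂) ≥ 1/8.

If P₀{U₂ ≥ z} ≥ 1/16, period 3 of sequence 0 proves the lemma. Otherwise H = H₂ ∩ {U₂ < z} has P₀(H) ≥ 1/16, and U₃ > z on H. Period 3 of sequence 1 then proves the lemma, once we show that P₁(H) ≥ p.

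Under both sequences, the strategies Ψ₁,…,Ψ₃ₙ are the same functions of the private random element and ξ₁,…,ξₙ. Put tₖ = g(Ψₖ)/2. We claim that

$$P_1(H)\ge P_0(H)^2\,\inf_H\prod_{k\le n}(1-|t_k|^q). \tag{4.9}$$

For r < 2, the outcomes with all ξₖ = 0 already contribute E₀[1_H ∏(1 − |tₖ|^q)] to P₁(H).

For r ≥ 2, we have q = 2, and the likelihood ratio is ∏(1 + tₖξₖ). Also E₀∏(1 − tₖξₖ) = 1, since tₖ is determined before ξₖ. By the Cauchy–Schwarz inequality,

$$\Big(E_0\Big[1_H\prod_{k\le n}(1-t_k^2)^{1/2}\Big]\Big)^2\le P_1(H).$$

This proves (4.9). Finally, |tₖ|^q ≤ |g(Ψₖ)|^q/4 ≤ 1/4, and 1 − v ≥ e^{−2v} on [0,1/4]. The product in (4.9) is thus at least e^{−nu} on H, and P₁(H) ≥ p. ∎

## Chapter V. MAIN THEOREMS

**Theorem 1.** Let F be as in Chapter II, and let 1 < r ≤ ∞.

(a) In every game of 𝒢(F,r) and against every opponent, the proxy rule has the following property. For J ≥ 0 and x > 0, with probability at least 1 − 9e^{−x},

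$$\frac{|\bar R_n|}{n}\le C\Big(1+\frac x{x_J}\Big)\rho\Big(\frac{x_J}n\Big)+e_J\qquad\text{for all } n \text{ in stage } J. \tag{5.1}$$

For these n,

$$E|R_n|/n\le C\rho(x_J/n)+e_J+2n^{-1/q}. \tag{5.2}$$

The right side of (5.2) tends to zero if A is finite, or if B is dense and xⱼ → ∞.

(b) For every rule, n ≥ 3 and 0 < δ ≤ 10⁻³, Nature has a sequence in Γ with

$$P\Big\{\frac{|R_n|}n\ge c\,\rho\Big(\frac{\log(1/\delta)}n\Big)\Big\}>\delta .$$

The same statement holds for R̄ₙ. She also has a sequence with |ERₙ|/n ≥ cρ(1/n).

The constants c and C do not depend on A, F or r.

*Proof.* (a) By (2.4), ρ_J ≤ √2 ρ(x_J/n). If u_J > 1, then ρ_J = D, and (5.1) follows from |R̄ₙ| ≤ Dn.

Let u_J ≤ 1. By (4.3) and (3.1), Σ_{j≤J} Kⱼ ≤ C2^Jρ_J. By (2.4),

$$D\sqrt{x2^{-J}}=D\sqrt{u_J}\sqrt{x/x_J}\le\rho_J(1+x/x_J).$$

Lemma 3 now gives (5.1). Integrating over x and adding (2.1) gives (5.2).

We always have u_J → 0, so ρ_J → 0. If B is dense and xⱼ → ∞, then εⱼ → 0, because A is compact and F is equicontinuous. Hence e_J → 0.

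(b) Apply Lemma 5 with periods of length l = ⌊n/3⌋ ≥ n/5 and with u = log(1/δ)/(20l). Cut the resulting sequence after play k₁, or after play k₂, and continue it with [0]. In the two new sequences, Rₙ has the law of R_{k₁} and of R_{k₂}, respectively. In one of them, therefore,

$$P\{|R_n|\ge l\rho(u)/32\}\ge2^{-9}\delta^{1/20}>\delta .$$

By (2.4), ρ(u) ≥ 20^{-1/2}ρ(log(1/δ)/n). The argument for R̄ₙ is identical. For the last assertion, take u = 1/l and use the second conclusion of Lemma 5. ∎

Let ε*(n,δ) be the infimum of those ε for which some rule guarantees P{|Rₙ| > εn} ≤ δ in all games of 𝒢(F,r) and for all sequences of Nature. This is the quantitative form of the uniform convergence in probability studied in [19].

**Theorem 2.** Let A have m elements, and let n ≥ 3 and 0 < δ ≤ min(1/m, 10⁻³). Put u = log(1/δ)/n. Then, with constants depending only on r,

$$\varepsilon^*(n,\delta)\asymp\rho(u)+\min(1,\sqrt u)+(\delta n^{r-1})^{-1/r}. \tag{5.3}$$

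The last term is omitted when r = ∞. The same formula holds against opponents.

*Proof.* For the upper bound, take xⱼ = x = log(18/δ) for all j. By (5.1), |R̄ₙ|/n ≤ Cρ(u) with probability at least 1 − δ/2. We show that, with the same probability, |Nₙ|/n is at most a multiple of the other two terms in (5.3).

For r ≤ 2, use (2.1) and Markov's inequality. For r = ∞, use Azuma's inequality and |Nₙ| ≤ n.

For 2 < r < ∞, use Fuk's inequality [11]. It states that a martingale whose differences have conditional r-th absolute moments at most 1 satisfies

$$P\{|N_n|\ge v\}\le C_r\,nv^{-r}+2\exp(-v^2/(C_rn)).$$

This gives the claim with √u in place of min(1,√u). When u > 1, the last term of (5.3) is at least e^{nu/r}/n ≥ u/r, so it absorbs √u.

For the lower bound, it suffices to obtain each term separately. Theorem 1(b) gives the first. For the other two, use independent losses of mean zero whose law does not depend on the strategy. Then Rₙ is their sum.

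Take losses (ξ − t)/2, where ξ = ±1 has mean t = min(1,√u)/2. Comparison with fair signs, as in (4.9), gives

$$P\Big\{\sum_{k\le n}\xi_k\le0\Big\}\ge\tfrac14(1-t^2)^n\ge\tfrac14\sqrt\delta>\delta .$$

On this event |Rₙ|/n ≥ t/2.

For r < ∞, take losses equal to ±v^{-1/r} with probability v/2 each and zero otherwise, where v = 2δ/n. Exactly one loss is nonzero with probability at least 2δ(1 − 2δ) > δ. On this event |Rₙ|/n = (2δn^{r−1})^{-1/r}. ∎

**Theorem 3.** Let A have m elements, and write ψₙ = ρ(log log n/n) for n ≥ 3.

(a) With xⱼ = log m + 2 log(j+3), the proxy rule satisfies

$$\limsup_n\frac{|\bar R_n|}{n\psi_n}\le C\qquad\text{a.s.}$$

in every game of 𝒢(F,r) and against every opponent. The same holds for Rₙ if there is γ < 1/q with ρ(u) ≥ u^γ for all small u.

(b) For every rule, Nature has one infinite sequence in Γ for which, almost surely, both limsup |R̄ₙ|/(nψₙ) and limsup |Rₙ|/(nψₙ) are at least 1/256.

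*Proof.* (a) Take x = x_J in (5.1). The exceptional probabilities are summable, and x_J ≤ 3 log log n for large n in stage J. The Borel–Cantelli lemma gives the first assertion.

By (2.1) and Doob's inequality,

$$P\Big\{\max_{n\le2^j}|N_n|>2^{j(1-\gamma')}\Big\}\le 2\cdot2^{j(1-s(1-\gamma'))} .$$

This is summable for γ′ < 1/q. Choosing γ < γ′ < 1/q shows that Nₙ = o(nψₙ) almost surely.

(b) We build the sequence in blocks. Block i ≥ 1 comes from Lemma 5, with periods of length 2^i and with u = vᵢ = 2^{-i} log(i+1). Let Hᵢ be the event of that lemma. The mean loss functions of each block sum to zero, so the increments of R and R̄ within a block are those of a new sequential game.

Conditioned on any event H of positive probability determined by the earlier blocks, the player still follows a rule. Its private random element now includes the earlier losses. We can therefore choose block i, nonrandomly, so that P(Hᵢ | H) ≥ 2^{-8}/(i+1).

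Form consecutive groups of blocks, taking for H the event that no Hᵢ has yet occurred in the current group. Since Σ 1/(i+1) diverges, the l-th group can be closed after finitely many blocks with P(H) ≤ 2^{-l}. Almost surely, then, infinitely many Hᵢ occur.

On Hᵢ with i ≥ 4, some k ∈ [2^i, 2^{i+3}] has |Rₖ| ≥ 2^iρ(vᵢ)/32. For such k we have log log k/k ≤ vᵢ, so |Rₖ| ≥ kψₖ/256. The same reasoning applies to R̄. ∎

We next drop the assumption that the game belongs to 𝒢(F,r). The player can always run the rule with F = [−1,1]^A and r = 2, which requires knowledge of A only.

**Theorem 4.** Let A be finite, and let the proxy rule be built from a class F containing [−κ,κ]^A for some κ > 0. Let the game be arbitrary.

(a) If the family {W(ϑ,a)} is uniformly integrable, then E|Rₙ|/n → 0 uniformly over all opponents.

(b) If G(t) = sup_{ϑ,a} P{|W(ϑ,a)| > t} is integrable on (0,∞), then Rₙ/n → 0 almost surely against every opponent.

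(c) Suppose the second moments of the losses are bounded, and the rule uses r = 2 and constant xⱼ. Then E|Rₙ|/n = O(n^{-1/3}) uniformly over all opponents.

*Proof.* Each hypothesis implies uniform integrability. Let

$$M_0=\sup_{\vartheta,a} E|W(\vartheta,a)|,\qquad \chi(M)=\sup_{\vartheta,a} E\big[|W(\vartheta,a)|\,1\{|W(\vartheta,a)|>M\}\big].$$

The mean loss functions lie in (M₀/κ)F. So the first two quantities in (4.1) are at most 2M₀ρⱼ/κ.

Applying Lemma 2 to f = κ sign h gives μ_{j,a}|h_{j,a,b}| ≤ 2 + 2ρⱼ/κ. Split the third quantity according to whether |W| ≤ M. By (4.2), it is at most

$$(2M)^s\rho_j+(2+2\rho_j/\kappa)\,\chi(M).$$

Let j → ∞ and then M → ∞. We obtain βⱼ → 0, and hence Σ_{j≤J} Kⱼ = o(2^J).

By Lemma 1, ρ_J tends to zero geometrically. Lemma 3 with x = J + 1 therefore shows that R̄ₙ/n → 0 almost surely. Since |R̄ₙ|/n ≤ 2M₀, it also gives convergence in mean, uniformly over opponents.

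(a) Truncating the losses at M gives E|Nₙ|/n ≤ Mn^{-1/2} + 2χ(M). This completes the proof of (a).

(b) Let W′ₖ = Wₖ1{|Wₖ| ≤ k}. Since Σ G(k) < ∞, almost surely W′ₖ = Wₖ for all large k. Moreover,

$$\sum_kk^{-2}E(W_k')^2\le\sum_kk^{-2}\int_0^k2tG(t)\,dt<\infty .$$

By martingale convergence and Kronecker's lemma, the averages of the conditionally centered W′ₖ tend to zero almost surely. The conditional mean of W′ₖ differs from fₖ(Ψₖ) by at most χ(k), which tends to zero. Thus Nₙ/n → 0 almost surely.

(c) Now (4.2) gives βⱼ = O(ρⱼ). Integrating Lemma 3 and using (3.1), we get E|R̄ₙ|/n = O(ρ(1/n) + n^{-1/2}). This is O(n^{-1/3}) by Lemma 1, and E|Nₙ|/n = O(n^{-1/2}). ∎

Parts (a) and (b) both apply when some moment of order above one is bounded. They therefore give the conclusion of the main theorem of [19], for a different rule, under weaker assumptions and against opponents.

Finally we evaluate the modulus. For γ > 0, put l = ⌈γ⌉ − 1. The γ-Hölder class on [0,1]^d consists of the functions whose partial derivatives of orders 0,…,l are bounded by 1, and whose derivatives of order l are (γ−l)-Hölder with constant 1.

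**Theorem 5.** Let 0 < u ≤ 1.

(a) If F = {tf₀ : |t| ≤ 1}, where f₀ is nonconstant with values ±1, then ρ(u) = 2u^{1/q}.

(b) If F = [−1,1]^m with m ≥ 2, then ρ(u) ≍ min{1, (mu)^{1/(q+1)}}.

(c) If F consists of the polynomials of degree at most m ≥ 1 that are bounded by 1 on [−1,1], then ρ(u) ≍ min{1, (mu)^{1/(q+1)}}.

(d) If F is the γ-Hölder class on [0,1]^d, then ρ(u) ≍ u^{γ/((q+1)γ+d)}.

In cases (c) and (d), for n ≥ 3,

$$c\,\rho(1/n)\ \le\ \inf_{\text{rules}}\ \sup\ E|R_n|/n\ \le\ C\,\rho(\log(mn)/n), \tag{5.4}$$

with m = 1 in case (d). The supremum is over the games of 𝒢(F,r), and over either all sequences of Nature or all opponents. In case (d) the constants may depend on γ, d and r.

*Proof.* The lower bounds on ρ use the following observation. Suppose that a ∈ A and f, g₁,…,g_M ∈ F satisfy

$$\operatorname{osc} g_i\ge v,\qquad \sum_i|g_i|^q\le K\,(f-f(a)),\qquad Kv\le Mu. \tag{5.5}$$

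If Δ(a,μ) ≤ v, then some gᵢ has μ|gᵢ|^q ≤ u. Hence ρ(u) ≥ v.

(a) Here ω(μ,u) = 2u^{1/q} for every μ, and we may take μ = δₐ.

(b) Lemma 1 gives the upper bound. For the lower bound, fix a and let f be the indicator of A∖{a}. Let the gᵢ be y times the indicators of the other points, where y = min{1, ((m−1)u)^{1/(q+1)}}. Then (5.5) holds with v = y and K = y^q.

(c) Let ν be the law of cos θ, with θ uniform on the circle. By Bernstein's inequality, |g(cos θ)| ≥ ‖g‖_∞/2 on an arc of length 1/m. Hence ω(ν,v) ≤ 4(2πmv)^{1/q}, and (2.5) gives the upper bound.

For the lower bound, take the Hermite–Fejér fundamental polynomials Hᵢ at the zeros of the Chebyshev polynomial of degree l = max(1,⌊m/2⌋). They are nonnegative on [−1,1], sum to 1, equal 1 at their own nodes, and have degree at most 2l − 1. For l = 1, H₁ = 1.

Let a = 1 and f(t) = (1−t)/2. For 0 < y ≤ 1 and each of the M ≥ m/6 nonpositive nodes, put gᵢ = yfHᵢ ∈ F. Then osc gᵢ ≥ y/2 and Σ|gᵢ|^q ≤ y^q f. So (5.5) holds with y = min{1, (mu/3)^{1/(q+1)}}, v = y/2 and K = y^q.

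(d) On a subcube of side t ≤ 1, a function g ∈ F is within Ct^γ of a Taylor polynomial. Norms on polynomials of fixed degree are equivalent. Therefore

$$\|g\|_\infty\le C\big(t^\gamma+t^{-d/q}\|g\|_{L^q}\big).$$

Use (2.5) with Lebesgue measure, t = u^{1/((q+1)γ+d)} and p = t^γ. This gives the upper bound.

For the lower bound, let a = 0 and let f be the first coordinate. For small y, the cube [1/2,1]^d supports M ≥ cy^{-d/γ} disjoint smooth bumps gᵢ ∈ F of height y. They satisfy Σ|gᵢ|^q ≤ 2y^q f. Thus (5.5) holds with v = y when y is a small enough multiple of u^{γ/((q+1)γ+d)}.

The lower bound in (5.4) is Theorem 1(b). For the upper bound, Markov's polynomial inequality gives Δ(a,δ_b) ≤ m²|a − b| in case (c). In case (d), Δ(a,δ_b) ≤ C|a − b|^{min(γ,1)}. So A has a 2^{-j}-net in Wald's distance with at most m²e^{C(j+1)} points.

Let α be the mixture, with weights 2^{-j-1}, of the uniform laws on these nets. Take xⱼ = 2 log m + C′(j+2) with C′ large. Then εⱼ ≤ 2^{-j}, and e_J ≤ Cn^{-1/2} for n in stage J. Since D ≥ 1, (2.4) shows that the last two terms of (5.2) are at most Cρ(1/n). This proves (5.4). ∎

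## Chapter VI. CONCLUDING REMARKS

Šubert suggested that the rate might improve if the losses of all plays, rather than only those of test plays, were used. The answer depends on the class. In the matching-pennies class of Theorem 5(a), with bounded variances, the rate is n^{-1/2}. In the unrestricted class, Theorems 1(b) and 5(b) show that no rule improves on n^{-1/3}, even for |ERₙ|/n and bounded losses. By Theorem 4(c), that rate already holds for E|Rₙ|/n under an unknown bound on second moments.

The tail condition of Theorem 4(b) cannot be dropped. Suppose that the means are bounded, the law of the loss does not depend on the strategy, and G is not integrable. Nature can choose ϑₖ with P{|Wₖ| > k} ≥ G(k)/2. Then |Wₖ| > k infinitely often almost surely, and Rₙ/n does not tend to zero.

Symmetry can be relaxed at a price. Let F′ be a compact convex subset of the unit ball with −F′ ⊂ κF′ for some κ ≥ 1, and let F be the convex hull of F′ ∪ (−F′). Then F/κ ⊂ F′ ⊂ F. The modulus of F/κ is ρ(κ^q u)/κ ≥ ρ(u)/κ. Thus Theorem 1 applies to F′, with the lower bounds divided by κ. We have no matching lower bound for general nonsymmetric classes.

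At a fixed confidence level, and in expectation, our bounds for the mean losses with m strategies may differ by a factor of order (1 + log m)^{1/q}. For infinite A, a covering number takes the place of m, and the gap can be large if that number grows very fast. The optimal rates also require F and r to be known, and we make no claim about the cost of computing the proxies.
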